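\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\Ex}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Exact rates of convergence for higher criticism thresholding in high dimensional linear discriminant analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Higher criticism is a standard way of choosing the features of a linear discriminant rule, and it is known to attain the optimal phase diagram when all useful features are rare and weak. We compute its excess risk under sparsity, with exact constants, and find three transitions. Suppose that $h$ of the $p$ features are strong, the others are useless, and $p\gg n$ is a power of the sample size $n$. The rule is consistent only when $h$ exceeds about $2\log\log p$, and it has the fast rate $h\log(p)/n$ only when $h$ exceeds about $2\log n$. When $h\gg\log^3p$ and $w$ features of arbitrary size are added, it is exactly minimax up to an explicit value $w_c\asymp(ph^2)^{1/3}\sqrt{\log(p/h)}$. Beyond this value its maximal risk grows like $w^4$. A simple restriction of the search range makes the rule exactly minimax over sparse classes.
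\end{abstract}

\section{Introduction}

Let $P_0$ and $P_1$ be Gaussian distributions on $\R^p$ with means $\mu_0,\mu_1$ and common covariance $C$. The error of a classifier $g:\R^p\to\{0,1\}$ is $\mathcal C(g)=\frac12(P_0(g=1)+P_1(g=0))$. Put
\[
m_{10}=\mu_1-\mu_0,\qquad \theta=C^{-1/2}m_{10},\qquad \Delta=\|\theta\| .
\]
The smallest error is $\mathcal C^*=\Phi(-\Delta/2)$, where $\Phi$ is the standard normal distribution function. Throughout, $\Delta>0$ is fixed and $C$ is diagonal and known.

We observe $n/2$ independent vectors from each class, with empirical means $\bar\mu_0,\bar\mu_1$. The vector of feature scores is
\[
Z=\tfrac{\sqrt n}{2}\,C^{-1/2}(\bar\mu_1-\bar\mu_0)=\tau+\xi,\qquad \tau=\tfrac{\sqrt n}{2}\,\theta,\qquad \xi\sim\mathcal N(0,I_p).
\]
A dimensionality reduction procedure uses $Z$ to choose a set $\hat I$ of features. The associated rule is
\begin{equation}\label{rule}
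g(x)=1\iff\langle \hat\tau,C^{-1/2}(x-\hat s_{10})\rangle\ge0,\qquad \hat\tau_i=Z_i1_{i\in\hat I},\quad \hat s_{10}=\frac{\bar\mu_0+\bar\mu_1}{2}.
\end{equation}
Its excess risk is $\Ex(g)=\E[\mathcal C(g)]-\mathcal C^*$.

Girard \cite{G} puts four choices of $\hat I$ side by side: the universal threshold, the false discovery rate (FDR) threshold, the FAIR criterion of Fan and Fan \cite{FF}, and the higher criticism (HC) threshold of Donoho and Jin \cite{DJ08}. For the first two he gives fast rates of convergence, such as $s\log(p)/n$ when $\theta$ has $s$ nonzero coordinates. The other two are only simulated. We ask what their rates are.

For FAIR the answer is short: the rule is asymptotically a coin toss when $p/n\to\infty$. Our main results, Theorems \ref{few} and \ref{many}, concern HC. They give asymptotic equivalents of its excess risk, and show that it can select too many features for two different reasons.
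\begin{enumerate}
\item When there are few useful features, however strong, a fluctuation of the noise can outscore them.
\item A group of weak features can pull the threshold down, although it carries a negligible part of the signal.
\end{enumerate}
When neither happens, HC is minimax with the exact constant.

The existing theory of HC thresholding is set in the rare and weak model. Donoho and Jin \cite{DJ09} showed that the population version of the threshold attains the optimal phase diagram. Fan, Jin and Yao \cite{FJY} treated an empirical version with a sparse precision matrix, and Moryoussef and Kipnis \cite{MK} treated several classes; see also the survey \cite{DJ15}. These results identify when the error tends to zero, which requires $\Delta\to\infty$. They do not measure the distance to the Bayes error at a fixed separation, or the worst case over features of unequal strengths. For FDR thresholding, an exact worst case analysis in the sequence model is due to Abramovich, Benjamini, Donoho and Johnstone \cite{ABDJ}. We know of no counterpart for HC.

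Three known phenomena guide our proofs. Under pure noise the HC statistic is close to $\sqrt{2\log\log p}$ \cite{Ei,Ja}, and it is driven by intermediate order statistics \cite{GLF}. For very weak features, the population HC threshold is about twice their strength \cite{DJ09}. For strong features, it is close to the point where the local false discovery rate is $1/2$ \cite{DJ09,KS}.

We write $\varphi=\Phi'$, $\Pb=1-\Phi$ and $\Psi=2\Pb$. Limits are taken as $n\to\infty$, and $p,h,w$ depend on $n$. Risks are expressed through the increasing function
\[
G(x)=\Phi\Big(-\frac{\Delta^2}{2\sqrt{\Delta^2+4x}}\Big)-\mathcal C^*,\qquad G'(0)=\frac{\varphi(\Delta/2)}{\Delta},\qquad G(\infty)=\frac12-\mathcal C^* .
\]
Section 2 deals with a small number of strong features and Section 3 with the effect of weak ones. Section 4 concludes, and all proofs are in Section 5.

\section{Inconsistency of data driven thresholds when there are few useful features}

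\paragraph{Definition of procedures.}
Let $|Z|_{(1)}>\dots>|Z|_{(p)}$ be the ordered scores and $\pi_{(k)}=\Psi(|Z|_{(k)})$ their $p$-values. Fix $q_0\in(0,1)$. The rule $g^{HC}$ is (\ref{rule}) with the $\hat k$ largest scores retained, where $\hat k$ maximizes
\[
HC(k)=\frac{k-p\,\pi_{(k)}}{\sqrt{k(1-k/p)}},\qquad 1\le k\le q_0p .
\]
The rule $g^{FAIR}$ maximizes instead
\[
\frac{Q_k^2}{\kappa_k(k+Q_k)},\qquad Q_k=\sum_{i\le k}|Z|_{(i)}^2,\qquad 1\le k\le p .
\]
Here $\kappa_k$ is either $1$ or the largest eigenvalue of the pooled within-class sample correlation matrix of the $k$ retained features. These rules correspond to Procedures 4 and 3 of \cite{G}, with scores of unit variance as in \cite{DJ08,FF}.

Call feature $i$ \emph{strong} if $|\tau_i|\ge8\sqrt{\log p}$. Let $\Theta(h,w)$ be the set of models with $\|\theta\|=\Delta$ that have $h$ strong features and at most $w$ further nonzero coordinates, of arbitrary size. In particular, $\Theta(0,s)$ is the class of all $s$-sparse models.

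Let $\Gamma_0=0$ and let $\Gamma_j$ be the partial sums of independent standard exponential variables. Put
\[
R=\max_{j\ge0}\,(j/2-\Gamma_j),\qquad \mathcal P(\lambda)=1-\E\exp(-\lambda e^{-R}).
\]
Then $\mathcal P(\lambda)\asymp\min(1,\lambda)$ and $\mathcal P(\infty)=1$.

\begin{theorem}\label{few}
Suppose that $\log p/\log n\to\beta\in(1,\infty)$ and $1\le h\le\log^4p$. Let
\[
\lambda=\frac{\sqrt h\,e^{-h/2}}{2\sqrt{2\pi}}\,\log p .
\]
Then, uniformly over $\Theta(h,0)$,
\begin{equation}\label{eqfew}
\Ex(g^{HC})\sim\Big(\frac12-\mathcal C^*\Big)\Big(1-\frac1\beta\Big)\mathcal P(\lambda)+\frac{\varphi(\Delta/2)}{\Delta}\,\frac{h+3\log p}{n}.
\end{equation}
\end{theorem}

\begin{proposition}\label{fair}
If $p/n\to\infty$ and $\theta$ has at most $n$ nonzero coordinates, then $\E[\mathcal C(g^{FAIR})]\to1/2$.
\end{proposition}

\paragraph{General comments.}
The problem in Theorem \ref{few} is very easy, since the threshold $4\sqrt{\log p}$ recovers the useful features exactly with high probability. Nevertheless, (\ref{eqfew}) has the following consequences.
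\begin{enumerate}
\item HC is consistent if and only if $h-2\log\log p-\log\log\log p\to+\infty$. For fixed $h$ and $p=n^2$, its limiting error lies halfway between $\mathcal C^*$ and $1/2$.
\item HC has the rate $O(h\log(p)/n)$ if and only if $h\ge2\log n-\log\log n-O(1)$. For $h\sim2\gamma\log n$ with $0<\gamma<1$, its rate is $n^{-\gamma+o(1)}$.
\item The $l^q$ classes of \cite{G} contain vectors with one nonzero coordinate. Hence HC is not uniformly consistent over any of them.
\end{enumerate}
The explanation is that $h$ features give a score of about $\sqrt h$, whatever their strength. The noise beats them with probability about $\mathcal P(\lambda)$, and $\log\hat k/\log p$ is then asymptotically uniform on $(0,1)$. The rule is useless once $\hat k\gg n$, which gives the factor $1-1/\beta$. When the noise loses, HC keeps $3/2$ useless features on average, and each one costs $2\log p$.

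\section{Rate of convergence in the presence of weak features}

We now take enough strong features to rule out the preceding phenomenon. Put
\[
\Lambda=w\log\frac pw,\qquad N=\frac{\sqrt2\,e^3}{\pi^{3/2}}\,\frac{w^4}{p\,h^2\sqrt{\log(e+ph/w^2)}},
\]
with $\Lambda=N=0$ if $w=0$.

\paragraph{Theoretical result and comments.}

\begin{theorem}\label{many}
Suppose that $p/n\to\infty$, $h/\log^3p\to\infty$ and $(h+w)\log^2p=o(n)$.
\begin{enumerate}
\item With the infimum taken over all classifiers built from the learning set,
\[
\inf_g\sup_{\Theta(h,w)}\Ex(g)\sim G(M_0/n),\qquad M_0=h+2\Lambda .
\]
\item For higher criticism,
\[
\sup_{\Theta(h,w)}\Ex(g^{HC})\sim G(M/n),\qquad M=h+\max\Big\{2\Lambda,\ \frac\Lambda2+N\Big\}.
\]
\end{enumerate}
\end{theorem}

{\it Comments about point 1.} This is the benchmark. It transfers to classification the constant $2w\log(p/w)$ of sparse mean estimation \cite{DJHS}.

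{\it Comments about point 2.} Let
\[
w_c=\frac{\sqrt\pi}{6^{1/6}e}\,(ph^2)^{1/3}\sqrt{\log(p/h)} .
\]
The ratio $N/\Lambda$ increases with $w$. If $w/w_c\to x\in(0,\infty)$, then $h=o(w)$, $\log(p/w)\sim\frac23\log(p/h)$ and $\log(ph/w^2)\sim\frac13\log(p/h)$. It follows that $N/\Lambda\to3x^3/2$, and
\[
\frac{\text{maximal excess risk of HC}}{\text{minimax excess risk}}\longrightarrow\max\Big\{1,\frac{1+3x^3}{4}\Big\}.
\]
Thus \emph{HC is asymptotically minimax if and only if $\limsup w/w_c\le1$}.

For example, take $h\sim\log^4p$ and $w\sim p^b$. The minimax rate is $p^{b+o(1)}/n$, whereas the rate of HC is $\min\{1,p^{\max(b,4b-1)+o(1)}/n\}$. The two separate at $b=1/3$. If $N\gg n$, the worst error of HC tends to $1/2$, although the minimax excess risk tends to zero.

Above $w_c$, the least favorable weak features all have about half the size of the selected threshold. Almost all of them are missed, which costs $\Lambda/2$. They attract the threshold to a level where the selected noise has energy $N$.

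\paragraph{A restricted procedure.}
In both failures, almost all selected features are useless, and this can be seen from the data. Define $g^{RHC}$ like $g^{HC}$, but maximize only over those $k\le q_0p$ for which $p\,\pi_{(k)}\le k/2$. Take $\hat k=1$ if there is no such $k$.

\begin{theorem}\label{repair}
If $p/n\to\infty$, $s/\log^3p\to\infty$ and $s\log^2p=o(n)$, then
\[
\sup_{\Theta(0,s)}\Ex(g^{RHC})\sim\inf_g\sup_{\Theta(0,s)}\Ex(g)\sim\frac{2\varphi(\Delta/2)}{\Delta}\,\frac{s\log(p/s)}{n}.
\]
\end{theorem}

This rule does not use $s$. It is not intended for the part of the rare and weak model where a false discovery rate close to one is desirable \cite{DJ09}.

\section{Conclusions}

The fast rates of \cite{G} do not extend to the two other thresholds considered there. FAIR fails for sparse signals whenever $p/n\to\infty$. The behavior of HC changes at $2\log\log p$ and at $2\log n$ strong features, and again at $w_c$ additional features. Our results assume known variances, balanced samples and a fixed separation. We have not determined the exact maximal risk when $h=O(\log^3p)$ and $w>0$, where the two causes of over-selection interact.

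\section{Proofs}

We write $\ell=\log p$ and $s=h+w$. Let $A$ be a set of $h$ strong features and $W$ a disjoint set of $w$ features, such that $S=A\cup W$ contains the support of $\tau$. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over the class, and we pass to subsequences freely. Events of probability $O(p^{-2})$ contribute $o(1/n)$ to the risk and may be discarded. In particular, we always work on the event $\max_i|\xi_i|\le3\sqrt\ell$. Put
\[
K(t)=\#\{i:|Z_i|\ge t\},\qquad a(t)=p\Psi(t)\le pe^{-t^2/2}.
\]

\subsection{Two fundamental lemmas}

The first lemma is an exact form of the relation between excess risk and angle on which \cite{G} is built. Let $\alpha$ be the angle between $\hat\tau$ and $\tau$, and let $\Pi$ be the projection onto $\tau^\perp$. Put
\[
d=(\hat\tau-\tau)1_S,\qquad V=\sum_{i\in\hat I\setminus S}Z_i^2 .
\]

\begin{lemma}\label{geom}
We have $\Ex(g)=\E\,\Phi(-\frac\Delta2\cos\alpha)-\mathcal C^*+O(1/n)$. If $\|d\|^2=o(n)$, then
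\[
\Phi(-\tfrac\Delta2\cos\alpha)-\mathcal C^*=(1+o(1))\,G(L/n),\qquad L=\|\Pi d\|^2+V .
\]
\end{lemma}

\begin{proof}
The vector $\hat s_{10}$ is independent of $Z$ and has covariance $C/n$. Given $Z$, the score in (\ref{rule}) of a new observation, divided by $\|\hat\tau\|$, is therefore $\mathcal N(\pm\frac\Delta2\cos\alpha,1+1/n)$. This proves the first claim.

If $\|d\|^2=o(n)$, the component of $\hat\tau$ along $\tau$ is $(1+o(1))\|\tau\|$, and the orthogonal component has squared norm $L$. So $\cos\alpha>0$ and $\tan^2\alpha=(1+o(1))4L/(n\Delta^2)$. It remains to note that $xG'(x)/G(x)$ is bounded on $(0,\infty)$.
\end{proof}

The second lemma is deterministic. It shows that HC never selects too few features.

\begin{lemma}\label{under}
For $g^{HC}$ and $g^{RHC}$, if $K(t)\le q_0p$ then $\#\{i\notin\hat I:|Z_i|\ge t\}\le2a(t)$.
\end{lemma}

\begin{proof}
Let $k=K(t)$ and $a=a(t)$. The count equals $(k-\hat k)_+$, so we may assume $k>\max(\hat k,2a)$. Since $p\pi_{(k)}\le a$, both procedures allow the index $k$. Hence
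\[
\frac{\sqrt{\hat k}}{\sqrt{1-\hat k/p}}\ge HC(\hat k)\ge HC(k)\ge\frac{k-a}{\sqrt{k(1-\hat k/p)}} .
\]
This gives $\hat k\ge(k-a)^2/k\ge k-2a$.
\end{proof}

Taking $t=5\sqrt\ell$, we see that every strong feature is selected.

\subsection{Proof of Theorem \ref{few}}

Let $X$ be the stationary Ornstein--Uhlenbeck process with covariance $e^{-|z-z'|/2}$, and let $\psi(u)=u\varphi(u)/2$. The function $\psi$ decreases on $[1,\infty)$, and $\lambda=\ell\psi(\sqrt h)$. We use two results of Pickands; see \cite[Chapter 12]{LLR}. As $u\to\infty$,
\begin{equation}\label{pick}
P\big(\max_{[0,1]}X>u\big)\sim\psi(u),\qquad P\big(\max_{[0,T]}X\le u\big)\to e^{-x}\ \text{ if }T\psi(u)\to x\in(0,\infty).
\end{equation}
In particular,
\begin{equation}\label{union}
P\big(\max_{[0,T]}X>u\big)=O(T\psi(u))\qquad(T\ge1,\ u\ge1/2).
\end{equation}

\begin{lemma}\label{ou}
Fix $\gamma\in(0,1)$. Let $\mathsf m_1,\mathsf m_2$ be the maxima of $X$ over adjacent intervals with lengths equivalent to $\gamma\ell$ and $(1-\gamma)\ell$. Uniformly for $1\le u\le2\ell^2$ and $|\epsilon|\le\ell^{-5}$,
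\[
P\big(\mathsf m_2>\max(\mathsf m_1,u)+\epsilon\big)\sim(1-\gamma)\big(1-e^{-\ell\psi(u)}\big).
\]
\end{lemma}

\begin{proof}
Shifting a level in this range by $O(\ell^{-5})$ multiplies $\psi$ by $1+o(1)$.

Suppose first that $\ell\psi(u)\to0$. For $T\asymp\ell$ we have $P(\max_{[0,T]}X>u)\sim T\psi(u)$. The upper bound is a union bound over unit intervals. For the lower bound, cover an interval of length $x/\psi(u)$ by intervals of length $T$, use a union bound and (\ref{pick}), and let $x\to0$. The probability in the lemma lies between
\[
P\big(\max(\mathsf m_1,\mathsf m_2)>u+|\epsilon|\big)-P(\mathsf m_1>u)\quad\text{and}\quad P(\mathsf m_2>u-|\epsilon|).
\]
Both bounds are equivalent to $(1-\gamma)\ell\psi(u)$.

Suppose now that $\ell\psi(u)\to x\in(0,\infty]$. By (\ref{pick}), $\ell\psi(\mathsf m_1)$ and $\ell\psi(\mathsf m_2)$ converge in law to exponential variables $E_1,E_2$ with rates $\gamma$ and $1-\gamma$. The limits are independent. Indeed, by (\ref{union}) we may delete a gap of length $\sqrt\ell$ between the intervals, and $X$ is strongly mixing. The probability therefore tends to $P(E_2<\min(E_1,x))=(1-\gamma)(1-e^{-x})$.
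\end{proof}

We prove the theorem in four steps. Let $p'=p-h$, and represent the ordered $p$-values of the useless features as $\Gamma_j/\Gamma_{p'+1}$. The strong features are ranked first and are all selected. Thus $\hat k=h+J$, where $J\ge0$ maximizes $Y_j=HC(h+j)$, and
\[
Y_j=\frac{h+j-p\Gamma_j/\Gamma_{p'+1}}{\sqrt{(h+j)(p'-j)/p}}\qquad(j\ge1).
\]
Put $j_0=\lceil\ell^{20}\rceil$ and $j_1=\lceil\ell^{40}\rceil$.

\medskip
{\bf Step 1: small indices.}
We may assume that $\Gamma_{p'+1}=p+O(\sqrt{p\ell})$ and $\Gamma_{j_0}\le2j_0$. Then, for $0\le j\le j_0$,
\[
Y_j=\tilde Y_j+O(p^{-1/3}),\qquad \tilde Y_j=\frac{h+j-\Gamma_j}{\sqrt{h+j}} .
\]
If $1\le j\le2j_0$ and $\tilde Y_j\ge\sqrt h-p^{-1/4}$, then
\[
j-\Gamma_j\ge\sqrt{h(h+j)}-h-o(1)\ge\tfrac14\min(j,\sqrt{hj}).
\]
Since $\E e^{x(1-\Gamma_1)}\le e^{x^2/2}$ for $x\ge0$, Doob's inequality gives
\begin{equation}\label{small}
P\Big(\max_{i\le j<2i}\tilde Y_j\ge\sqrt h-p^{-1/4}\Big)\le e^{-\min(i,h)/64},\qquad1\le i\le j_0 .
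\end{equation}

Let $u=\max_{0\le j\le j_0}\tilde Y_j$. We have
\[
\sqrt h\le u\le\sqrt h+\max_{1\le j\le j_0}(j-\Gamma_j)_+/\sqrt j ,
\]
so $u\le2\ell^2$ outside an event of probability $O(p^{-2})$. We claim that
\begin{equation}\label{level}
\E\big[1-e^{-\ell\psi(u)}\big]\sim\mathcal P(\lambda).
\end{equation}

If $h<\log\ell$, the law of the iterated logarithm gives $u^2\le(1+o_P(1))\log\ell$. Both sides of (\ref{level}) then tend to one.

If $h\ge\log\ell$, summing (\ref{small}) over dyadic $i$ shows that the index attaining $u$ is tight. For each fixed $j$,
\begin{equation}\label{walk}
\sqrt h\,(\tilde Y_j-\sqrt h)\to j/2-\Gamma_j .
\end{equation}
Hence $\sqrt h(u-\sqrt h)\to R$ and $\ell\psi(u)/\lambda\to e^{-R}$ in probability. The last ratio is at most one, and dominated convergence proves (\ref{level}).

\medskip
{\bf Step 2: large indices.}
By the Koml\'os--Major--Tusn\'ady theorem \cite{KMT}, there is a Brownian motion $B$ with $\max_{j\le p'+1}|j-\Gamma_j-B(j)|=O(\ell)$ outside an event of probability $O(p^{-2})$. The numerator of $Y_j$ is then $B(j)-jB(p')/p'+O(\ell^4)$. The formula
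\[
X(z_x)=\frac{B(x)-xB(p')/p'}{\sqrt{x(1-x/p')}},\qquad z_x=\log\frac{x}{p'-x},
\]
defines an Ornstein--Uhlenbeck process as above.

For $j_0\le j\le q_0p$, the points $z_j$ have spacing $O(1/j_0)$. Outside an event of probability $O(p^{-2})$, the process is $O(\sqrt\ell)$ on this range and oscillates by $O(\sqrt{\ell/j_0})$ between consecutive points. Therefore
\begin{equation}\label{approx}
\max_{j\le i\le j'}Y_i=\max_{[z_j,z_{j'}]}X+O(\ell^{-6})\qquad\text{for all }j_0\le j\le j'\le q_0p-h .
\end{equation}

Now replace the first $j_0$ exponential variables by independent copies. For $j\ge j_1$, this changes $Y_j$ by $O(\sqrt{j_0\ell/j_1})=O(\ell^{-6})$, again outside an event of probability $O(p^{-2})$. So for $j\ge j_1$, (\ref{approx}) also holds with a process $X^*$ that is independent of $u$.

\medskip
{\bf Step 3: location of the maximum.}
The estimates in this step hold up to $O(p^{-2})$. Since $Y_J\ge Y_0$, (\ref{union}) and (\ref{approx}) give
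\begin{equation}\label{rough}
P(J>j_0)=O(\mathcal P(\lambda)).
\end{equation}

We also have $P(j_0<J\le j_1)=o(\mathcal P(\lambda))$. If $\lambda\le\sqrt\ell$, this holds because (\ref{union}) bounds the probability by $O(\lambda\log\ell/\ell)$. If $\lambda>\sqrt\ell$, consider the large level at which $\psi=\ell^{-1/2}$. With probability tending to one, $Y_j$ stays below it on $(j_0,j_1]$ and exceeds it for some $j>j_1$.

Condition on $u$ and apply Lemma \ref{ou} to $X^*$, on the intervals corresponding to $[j_1,p^\gamma]$ and $[p^\gamma,q_0p-h]$. With (\ref{level}), this gives
\begin{equation}\label{location}
P(J>p^\gamma)=(1-\gamma+o(1))\,\mathcal P(\lambda),\qquad0<\gamma<1 .
\end{equation}
By monotonicity, $p^\gamma$ may be replaced by any $p^{\gamma+o(1)}$.

\medskip
{\bf Step 4: the risk.}
Here $d=\xi_A$, so $\|d\|^2\le9h\ell=o(n)$ and Lemma \ref{geom} applies. The variable $V$ is the sum of the $J$ largest of $p'$ squared standard normal variables. Their average exceeds $1/2$ outside a negligible event, so $J/2\le V\le9\ell J$.

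On $\{J>n\ell\}$ we have $G(L/n)\to G(\infty)$. By (\ref{location}), this event gives the first term of (\ref{eqfew}). The event $\{n/\ell^2<J\le n\ell\}$ has probability $o(\mathcal P(\lambda))$, also by (\ref{location}). On $\{j_0<J\le n/\ell^2\}$ we have $G(L/n)=O(1/\ell)$, so by (\ref{rough}) this event contributes $o(\mathcal P(\lambda))$.

On $\{J\le j_0\}$ we have $L=O(\ell^{21})$ and $G(L/n)\sim G'(0)L/n$. If $h\le\log n$, then $n^{-1/2}=O(\mathcal P(\lambda))$. Both this contribution and the second term of (\ref{eqfew}) are then negligible.

Suppose that $h>\log n$. Then $P(J\le j_0)\to1$, and (\ref{small}) shows that $J1_{J\le j_0}$ is uniformly integrable. By (\ref{walk}), it converges to the index $J_\infty$ attaining $R$. Any fixed number of the largest useless $Z_i^2$ are each $(2+o_P(1))\ell$, and $\|\Pi\xi_A\|^2$ has law $\chi^2_{h-1}$. Hence
\[
\E[L;\,J\le j_0]\sim h+2\ell\,\E J_\infty .
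\]
By Sparre Andersen's theorem \cite[Section XII.8]{Fe}, $J_\infty$ has the law of the number of positive terms of the walk $j/2-\Gamma_j$. Thus
\[
\E J_\infty=\sum_{j\ge1}P(\Gamma_j<j/2)=\int_0^{1/2}\sum_{j\ge1}j^2\,\frac{e^{-jx}(jx)^{j-1}}{j!}\,dx=\int_0^{1/2}\frac{dx}{(1-x)^3}=\frac32 .
\]
The inner sum is the second moment of the Borel distribution, which has mean $1/(1-x)$ and variance $x/(1-x)^3$. This proves (\ref{eqfew}).\qed

\subsection{Proof of Theorem \ref{many}, point 1}

{\bf Step 1: a good event and the upper bound.}
This step uses $\ell^3=o(s)$, but not $\ell^3=o(h)$. Let $K_0(t)=\#\{i\notin S:|Z_i|\ge t\}$. There is an event $\Omega$ of probability $1-O(p^{-2})$ on which
\[
\max_i|\xi_i|\le3\sqrt\ell,\qquad\|\xi_A\|\le\sqrt h+2\sqrt\ell,\qquad\|\xi_W\|\le\sqrt w+2\sqrt\ell,
\]
and, for all $t\ge0$,
\begin{equation}\label{bern}
|K(t)-\E K(t)|=O\big(\sqrt{\ell\,\E K(t)}+\ell\big),\quad\text{and likewise for }K_0 .
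\end{equation}
To obtain (\ref{bern}), apply Bernstein's inequality at the points where the expectation is an integer, and use monotonicity. We work on $\Omega$ from now on, except in Step 2 below.

The noise energy above the threshold $t$ is $V(t)=t^2K_0(t)+\int_t^\infty2uK_0(u)\,du$, and $K_0$ vanishes beyond $3\sqrt\ell$. So (\ref{bern}) gives, uniformly in $t$,
\begin{equation}\label{energy}
V(t)=(1+o(1))v(t)+o(s),\qquad v(t)=t^2a(t)+\int_t^\infty2ua(u)\,du .
\end{equation}
The last integral is at most $2a(t)$.

On $W$ we have $d=\xi_W-Z_{W\setminus\hat I}$, and $\|\xi_W\|^2=o(M_0)$. Therefore, if $A\subset\hat I$ and $\|Z_{W\setminus\hat I}\|^2=O(M_0)$,
\begin{equation}\label{support}
\|d\|^2\le h+\|Z_{W\setminus\hat I}\|^2+o(M_0)=o(n).
\end{equation}

Consider the fixed threshold $t_w=\sqrt{2\log(p/\max(w,1))}$. It gives $\|Z_{W\setminus\hat I}\|^2\le2\Lambda$ and $v(t_w)=O(\max(w,1)t_w)=o(M_0)$. So $L\le(1+o(1))M_0$, and Lemma \ref{geom} proves the upper bound.

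\medskip
{\bf Step 2: the lower bound.}
This step uses $h\ge1$ and $s\to\infty$, but not $\ell^3=o(h)$. Take $C=I_p$ and $\mu_1=-\mu_0=\theta/2$, so that $Z$ is sufficient. Fix $\eta\in(0,1)$ and use the following prior.
\begin{itemize}
\item The coordinates $\tau_2,\dots,\tau_h$ are independent, with the squared cosine density on $[8\sqrt\ell,10\sqrt\ell]$. Its Fisher information is $\pi^2/\ell$.
\item In each of $w$ disjoint blocks of $b=\lfloor(p-h)/w\rfloor$ further coordinates, one uniformly chosen coordinate equals $\nu=\sqrt{2(1-\eta)\log b}$.
\item The coordinate $\tau_1>0$ is determined by $\|\theta\|=\Delta$. All others vanish.
\end{itemize}

For $2\le i\le h$, given the other free coordinates, the Fisher information of $Z$ about $\tau_i$ is $1+\tau_i^2/\tau_1^2=1+o(1)$. By the van Trees inequality \cite{GL}, the quadratic Bayes risk for $\tau_i$ is at least $1-o(1)$.

In a block, the posterior probability of the true position $i$ is at most $\exp\{\nu(Z_i-\max_{j\ne i}Z_j)\}$, with the maximum taken over the block. This tends to zero in probability, so the block has Bayes risk at least $(1-o(1))\nu^2$. Writing $\theta=(\theta_1,\theta')$, we conclude that every estimator satisfies
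\begin{equation}\label{bayes}
\E\|\hat\theta'-\theta'\|^2\ge(1-\eta-o(1))\,4M_0/n .
\end{equation}
Under the prior we also have $\|\theta'\|^4=O(s^2\ell^2/n^2)=o(M_0/n)$ and $\theta_1=\Delta+O(\|\theta'\|^2)$.

Now let $g$ be any classifier, and write $x=(x_1,x')$. The Bayes rule is $g^*=1_{x_1\ge r(x')}$, with $r(x')=-\langle\theta',x'\rangle/\theta_1$. If $\E_x$ denotes integration with respect to $\mathcal N(0,I_p)$, then
\[
\mathcal C(g)-\mathcal C^*=e^{-\Delta^2/8}\,\E_x\Big[\big|\sinh\tfrac{\theta_1(x_1-r)}{2}\big|\,1_{g\ne g^*}\Big].
\]
Define $\hat r(x')=\eta-\int_{-\eta}^\eta g(x_1,x')\,dx_1$, so that $|\hat r|\le\eta$. Suppose that $|r|\le\eta$, and let $l_+,l_-$ be the measures of the parts of $\{x_1\in[-\eta,\eta]:g\ne g^*\}$ to the right and to the left of $r$. Then $\hat r-r=l_+-l_-$. The integral of $|x_1-r|$ over this set is at least $(l_+^2+l_-^2)/2\ge(\hat r-r)^2/2$.

Moreover, $\E_x[(\hat r-r)^2;|r|>\eta]\le4\eta^{-2}\E_xr^4=o(M_0/n)$. Hence
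\[
\mathcal C(g)-\mathcal C^*\ge\frac{\theta_1}{4}\,\varphi(\Delta/2)\,e^{-\eta^2/2}\,\E_x(\hat r-r)^2-o(M_0/n).
\]
Put $\hat\theta'=-\Delta\,\E_x[x'\hat r(x')]$. Bessel's inequality gives
\[
\E_x(\hat r-r)^2\ge\Delta^{-2}\|\hat\theta'-\Delta\theta'/\theta_1\|^2 ,
\]
and $\|\Delta\theta'/\theta_1-\theta'\|^2=o(M_0/n)$. Apply (\ref{bayes}) and let $\eta\to0$. The minimax excess risk is at least $(1-o(1))G'(0)M_0/n$.\qed

\subsection{Proof of Theorem \ref{many}, point 2}

Let $y=ph/w^2$. In Steps 1 to 4 we assume that $y\to\infty$, or that $w=0$. Then $s=o(\sqrt{ph})$.

\medskip
{\bf Step 1: the population criterion.}
The selected threshold $\hat t=|Z|_{(\hat k)}$ maximizes
\[
H(t)=\frac{K(t)-a(t)}{\sqrt{K(t)(1-K(t)/p)}}\qquad\text{over }\{t:1\le K(t)\le q_0p\}.
\]
Write $\E K(t)=a(t)+D(t)$, where
\[
D(t)=\sum_{i\in S}\big(P(|Z_i|\ge t)-\Psi(t)\big)\in[0,s].
\]
Let $\bar H$ be $H$ with $K$ replaced by $\E K$. For $t\le5\sqrt\ell$ we have $K(t)\ge h\gg\ell$. So (\ref{bern}) and the mean value theorem give
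\begin{equation}\label{HH}
|H(t)-\bar H(t)|=O(\sqrt\ell)=o(\sqrt h/\ell)\qquad\text{if }t\le5\sqrt\ell\text{ and }K(t)\le q_0p .
\end{equation}

Let $\rho=\varphi/\Pb$ be the normal hazard rate. It is increasing, and at infinity $\rho(x)=x+1/x+O(x^{-3})$ and $\rho'(x)\to1$. Define $x_*(t)$ by $\rho(x_*(t))=\rho(t)/2$. As $t\to\infty$, we have $x_*(t)=t/2-3/(2t)+o(1/t)$. Consequently
\begin{equation}\label{mills}
\Pb(x_*(t))\sim e^{3/4}\,\Pb(t/2),\qquad\Pb(x_*(t))^4\sim c_1\frac{\Psi(t)}{t^3},\qquad c_1=e^3\Big(\frac2\pi\Big)^{3/2}.
\end{equation}
For $w\ge1$, let $t_*$ be the large solution of $t_*^3\Psi(t_*)=c_1y^{-2}$. Then
\begin{equation}\label{tstar}
t_*^2\sim4\log y,\qquad v(t_*)\sim t_*^2a(t_*)\sim N .
\end{equation}

\medskip
{\bf Step 2: how low the threshold can be.}

\begin{lemma}\label{over}
Fix $\epsilon>0$. Uniformly over the outcomes in $\Omega$ for which $a(\hat t)\ge\epsilon(w+h/\ell)$, we have $\hat t\to\infty$, $h=o(w)$ and
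\[
\sum_{i\in S}\Pb(\hat t-|\tau_i|)\le(1+o(1))\,w\,\Pb(x_*(\hat t)),\qquad\hat t\ge t_*-o(1/t_*).
\]
In particular, for large $n$ there is no such outcome if $w=0$.
\end{lemma}

\begin{proof}
Write $t=\hat t$, $a=a(t)$ and $D=D(t)$. Since $a\ge1$, we have $t^2\le2\ell$. Since $H(t)\ge HC(h)\sim\sqrt h$, (\ref{HH}) gives $\bar H(t)\ge(1-o(1))\sqrt h$. As $D\le s=o(\sqrt{ph})$, this forces $a=o(p)$. So $t\to\infty$ and
\begin{equation}\label{Dlow}
D\ge(1-o(1))\sqrt{h(a+D)},\qquad\text{whence }D\ge(1-o(1))h .
\end{equation}

Fix $\eta>0$ and put
\[
\delta=\eta/t,\qquad a'=a(t+\delta),\qquad D'=D(t+\delta),\qquad r=D'/D .
\]
Then $a'/a\to e^{-\eta}$. The density of each $|Z_i|$ is at most one, and the expected number of strong scores below $t+\delta$ is at most one. Hence
\begin{equation}\label{incr}
D-D'\le w\delta+1=o(a).
\end{equation}
By the optimality of $t$ and (\ref{HH}), $\bar H(t+\delta)\le(1+o(1/\ell))\bar H(t)$. Therefore
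\begin{equation}\label{foc}
r^2\le\frac{a'+D'}{a+D}\,(1+\zeta),\qquad\zeta=o(1/\ell)+O(a/p)=o(t^{-2}).
\end{equation}

We first draw a rough conclusion. Since $D\le\ell a/\epsilon$ and $a+D=o(p)$, we have $\zeta(a+D)=o(a)$. Using $r^2D\ge2D'-D$ in (\ref{foc}), we get
\[
r^2a\le a'+(D-D')+o(a),\qquad\text{so that}\qquad r\le e^{-\eta/2}+o(1).
\]
Then (\ref{incr}) gives $D=O(w/t+1)$. By (\ref{Dlow}), $h=o(w)$, and so $s\sim w=O(a)$.

Next, put $\tilde D(u)=\sum_{i\in S}\Pb(u-|\tau_i|)$. For $u\ge t$, (\ref{Dlow}) gives
\[
0\le\tilde D(u)-D(u)\le s\Psi(t)=o\big(D\sqrt{\Psi(t)}\big).
\]
Define $x$ by $\tilde D(t)=s\Pb(x)$. The map $z\mapsto\Pb(\Pb^{-1}(z)+\delta)$ is convex, because its derivative $\exp(-\delta\Pb^{-1}(z)-\delta^2/2)$ is increasing. Jensen's inequality gives $\tilde D(t+\delta)\ge s\Pb(x+\delta)$. Thus, whatever the strengths $\tau_i$ are,
\begin{equation}\label{jensen}
e^{-\delta\rho(x+\delta)}\le\frac{\Pb(x+\delta)}{\Pb(x)}\le r+o(t^{-2}).
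\end{equation}

The rough bound on $r$ now yields $x\ge t/3$. So $D'\le s\Pb(t/3)=o(a/t^2)$. Returning to (\ref{foc}), we obtain the sharper bound
\[
r\le\sqrt{a'/a}+o(t^{-2})\le e^{-\delta\rho(t)/2}+o(t^{-2}).
\]
By (\ref{jensen}), $\rho(x+\delta)\ge\rho(t)/2-o(1/t)$. Hence $x\ge x_*(t)-(\eta+o(1))/t$, and
\[
\tilde D(t)\le(e^{\eta/2}+o(1))\,w\,\Pb(x_*(t)).
\]
As $\eta$ is arbitrary, this proves the first inequality of the lemma.

Combining it with (\ref{Dlow}) and (\ref{mills}) gives $h^2a^2\le(c_1+o(1))w^4\Psi(t)/t^3$. Equivalently, $t^3\Psi(t)\le(1+o(1))t_*^3\Psi(t_*)$. The logarithmic derivative of $u^3\Psi(u)$ is equivalent to $-u$, and the second inequality follows.
\end{proof}

{\bf Step 3: the upper bound.}
We have $K(t_w)=o(p)$. For $w\ge1$, Lemma \ref{under} therefore gives
\begin{equation}\label{missed}
\|Z_{W\setminus\hat I}\|^2\le wt_w^2+\int_{t_w}^\infty4u\,a(u)\,du\le2\Lambda+4w .
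\end{equation}
So (\ref{support}) and Lemma \ref{geom} apply. Fix $\epsilon\in(0,1)$.

Suppose that $a(\hat t)<\epsilon(w+h/\ell)$. We have $v\le2a\log(ep/a)$, and the right side is increasing and subadditive in $a\in(0,p)$. Hence $v(\hat t)\le3\epsilon M_0$ for large $n$, and $L\le(1+3\epsilon+o(1))M_0$.

Otherwise Lemma \ref{over} applies. By (\ref{tstar}), $v(\hat t)\le(1+o(1))N$. By (\ref{mills}), the number of $i\in W$ with $|\tau_i|\ge\hat t/2+1$ is
\[
O\big(w\,\Pb(\hat t/2)/\Pb(\hat t/2-1)\big)=o(w).
\]
Unselected scores are smaller than $\hat t$ in absolute value, so
\[
\|Z_{W\setminus\hat I}\|\le\Big(\sum_{i\in W}\min(|\tau_i|,\hat t)^2\Big)^{1/2}+\|\xi_W\|\le\big(\tfrac12+o(1)\big)\sqrt w\,\hat t .
\]
Since $\hat t^2\le2\log(p/(\epsilon w))$, we obtain $L\le h+\Lambda/2+N+o(M)$.

Letting $\epsilon\to0$, we conclude that $L\le(1+o(1))M$ on $\Omega$.

\medskip
{\bf Step 4: the lower bound.}
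If $N\le3\Lambda/2$, then $M=M_0$ and point 1 applies. So assume that $N>3\Lambda/2$. Since $N=O(p/y^2)$, we have $y^2=O(p/w)$ and $h/w=yw/p=O(1/y)$. Then (\ref{tstar}) gives
\begin{equation}\label{sizes}
a(t_*)\ge\big(\tfrac34-o(1)\big)w,\qquad h/a(t_*)\le e^{-t_*^2/5},\qquad t_*^2\le2\ell .
\end{equation}

Fix $\eta\in(0,1/10)$ and put
\[
t_0=t_*+\eta/t_*,\qquad t_1=t_*+2\eta/t_*,\qquad\nu=t_0-x_*(t_0)=t_*/2+o(1).
\]
Let $1\in A$. Take $\tau_i=\nu$ on $W$ and $\tau_i=8\sqrt\ell$ on $A\setminus\{1\}$, and choose $\tau_1>0$ so that $\|\theta\|=\Delta$. We show that $\hat t<t_1$ on $\Omega$.

Let $f(u)=w\Pb(u-\nu)/\sqrt{a(u)}$. By (\ref{mills}), $f(t_0)\sim e^{\eta/4}\sqrt h$. The derivative $(\log f)'(u)=\rho(u)/2-\rho(u-\nu)$ vanishes at $t_0$, and $(\log f)''\le-1/3$ on $[t_0,\infty)$ for large $n$. So
\[
f(u)\le f(t_0)e^{-(u-t_0)^2/6}\qquad(u\ge t_0).
\]
We also have
\[
f(u)\sqrt{a(u)}-w\Psi(u)\le D(u)\le f(u)\sqrt{a(u)}+h .
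\]
Together with (\ref{HH}) and (\ref{sizes}), these bounds give $H(t_0)\ge(1-o(t_*^{-2}))f(t_0)$ and
\[
H(u)\le f(u)+\frac{h}{\sqrt{a(u)+h}}+o(t_*^{-2})f(t_0)\qquad(t_1\le u\le5\sqrt\ell).
\]

Choose a constant $b$ with $e^{-b^2/6}+e^{-\eta/4}<1$. There are three ranges of $u$.
\begin{itemize}
\item If $t_1\le u\le t_0+b$, then $f(u)\le(1-\eta^2/(7t_*^2))f(t_0)$. The middle term is $o(t_*^{-2})\sqrt h$ by (\ref{sizes}).
\item If $t_0+b\le u\le5\sqrt\ell$, then $H(u)\le(e^{-b^2/6}+e^{-\eta/4}+o(1))f(t_0)$.
\item If $u>5\sqrt\ell$, then $K(u)\le h$, so $H(u)\le(1+o(1))\sqrt h$ wherever it is defined.
\end{itemize}
In each range $H(u)<H(t_0)$. Thus $\hat t<t_1$, and (\ref{energy}) gives
\[
V\ge V(t_1)\ge e^{-2\eta}N-o(M).
\]

By (\ref{sizes}), Lemma \ref{over} applies with $\epsilon=1/4$, so $\hat t\ge t_*-o(1)$. A selected feature in $W$ therefore has $|\xi_i|\ge t_*/3$. Since $\|\xi_W\|^2=O(w)$, there are $o(w)$ such features. Using $t_*^2\sim2\log(p/a(t_*))$, we get
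\[
\|d_W\|^2\ge(1-o(1))w\nu^2=\frac{1-o(1)}{2}\Big(\Lambda-w\log\frac{a(t_*)}{w}\Big)\ge\frac\Lambda2-o(M).
\]
The last step uses $w\log(a(t_*)/w)\le a(t_*)=o(N)$.

Finally, $\tau/\|\tau\|$ differs from the first basis vector by $o(1)$, and $\|d\|^2=O(M)$. So $\|\Pi d\|^2\ge\|d_W\|^2-o(M)$. As $h=o(M)$, we obtain $L\ge(e^{-2\eta}-o(1))M$ on $\Omega$. Let $\eta\to0$.

\medskip
{\bf Step 5: bounded $y$.}
In this case $p=O(N)$, so $G(M/n)\to G(\infty)$. The bound (\ref{missed}) did not use $y\to\infty$, and Lemma \ref{geom} gives $\Ex(g^{HC})\le G(\infty)+o(1)$.

Conversely, since $p/n\to\infty$, we can choose $w'\le w$ with $ph/w'^2\to\infty$ so slowly that the corresponding value $N'$ satisfies $N'/n\to\infty$. Step 4, applied to $\Theta(h,w')\subset\Theta(h,w)$, gives the matching lower bound.\qed

\subsection{Proof of Theorem \ref{repair}}

We have $\Theta(0,s)\supset\Theta(1,s-1)$, so Step 2 of Section 5.3 gives the minimax lower bound.

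For the upper bound, take $h=0$ and $w=s$, and work on $\Omega$. Since $\max_i|\tau_i|\ge\|\tau\|/\sqrt s\ge8\sqrt\ell$, the index $k=1$ is allowed. Lemma \ref{under} again gives (\ref{missed}). By the first case of Step 3 in Section 5.4, it suffices to show that $a(\hat t)<\epsilon s$ for each fixed $\epsilon>0$ and all large $n$.

Suppose instead that $a=a(\hat t)\ge\epsilon s$. The restriction gives $K=K(\hat t)\ge2a$. By (\ref{bern}) and $D\le s$, it follows that $a\asymp K\asymp s$, and so $\hat t\to\infty$.

Let $a'$ and $K'$ be the values at $t'=\hat t+1/\hat t$. Then $a'=(e^{-1}+o(1))a$ and $|D(t')-D(\hat t)|\le s/\hat t=o(a)$. By (\ref{bern}),
\[
K'-a'=K-a+o(a),\qquad K'=K-(1-e^{-1}+o(1))a .
\]
The first relation gives $K'\ge2a'$, so the index $K'$ is allowed. The two relations together give $HC(K')\ge H(t')>H(\hat t)=HC(\hat k)$. This is a contradiction.\qed

\subsection{Proof of Proposition \ref{fair}}

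Since $p/n\to\infty$, we have $|Z|_{(n)}\to\infty$, and hence $Q_n/n\to\infty$, in probability. For both choices of $\kappa_k$ we have $\kappa_k\ge1$ and $\kappa_n=O_P(1)$. Indeed, the within-class residuals are independent of $Z$, and the sample correlation matrix of $n$ independent Gaussian variables on $n-2$ degrees of freedom has norm $O_P(1)$. The selected index therefore satisfies
\[
\frac{Q_{\hat k}}{n}\ge\frac{Q_n^2}{n\kappa_n(n+Q_n)}\to\infty\quad\text{in probability}.
\]
Let $S$ be the support of $\tau$. Then $\|Z_S\|^2=O_P(n)$, and $|\cos\alpha|\le\|Z_S\|/\sqrt{Q_{\hat k}}\to0$ in probability. The first part of Lemma \ref{geom} concludes the proof.\qed

\end{document}
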